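\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathsf{B}}

\title{\LARGE\bf The Randomness Cost of Hiding Quadratic Objectives\\ by Function Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Gao and Wang protect a local objective in decentralized ADMM by splitting it into two time-varying pieces. We ask how many secret parameters the split must contain. The objectives are quadratic on $\R^n$, each split is computed in advance by a public differentiable rule from a secret seed in $\R^s$, and a passive eavesdropper records one agent's links exactly for $K$ iterations. Our lower bounds hold on every connected graph of the stated size, for almost all Hessians, secret proximal coefficients and hidden initial states. Suppose that only the linear terms of the splits vary and that there are at least four agents. Then the largest number of Hessian dimensions that can remain locally unidentifiable is exactly $r(r+1)/2$ whenever $r<n$ and $r(K-1)\le s\le(r+1)(K-15n^3)$. If the rule ignores the objective and there are at least $n+4$ agents, this staircase collapses: $n(K-1)$ parameters can hide the whole Hessian, while $n(K-13n^4)$ hide no dimension of it. With at least seven agents, objective-independent splits of time-varying curvature still need $s=\Omega(\sqrt K)$ for fixed $n$, and the mask family used in the experiments of Zhang, Gao and Wang is broken by one linear system after $6n+15$ iterations.
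\end{abstract}

\section{Introduction}
Consider $N$ agents on a connected graph that jointly solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ \sum_{i=1}^N f_i(x),
\end{equation}
where agent $i$ wants to keep $f_i$ secret. In the method of Zhang, Gao and Wang \cite{zgw}, the agent writes $f_i=f_i^{\alpha k}+f_i^{\beta k}$ at iteration $k$. The first piece talks to the neighbors and the second talks only to the first. Proximal Jacobian ADMM on the enlarged network still converges to the exact solution. The privacy argument in \cite{zgw} is a count: after $K$ iterations an adversary has $2nK$ equations in at least $3nK+n+2$ unknowns. Similar counts appear in \cite{zaw,ye}.

The count treats the pieces at different iterations as unrelated. In an implementation they come from a rule and a seed, and the rule in the experiments of \cite{zgw} has only $2n$ secret parameters. Following Shannon \cite{shannon}, we let the adversary know the rule and ask how long the seed must be. A quadratic has only $O(n^2)$ coefficients, so one might expect a seed of fixed length to suffice. We show that it must grow with $K$.

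Earlier negative results address other questions. Gade and Vaidya \cite{gade} recover polynomial objectives from an unmasked gradient method. Jeon et al.\ \cite{jeon} recover the inputs of unmasked ADMM averaging from two iterations, and El Mrini, Cyffers and Bellet \cite{elmrini} attack non-neighbors in gossip algorithms. Nozari, Tallapragada and Cort\'es \cite{nozari} show that vanishing message noise cannot make a stable algorithm differentially private. None of these relates the size of a seed to the time for which it protects an objective, and we know of no such bound for function decomposition.

In system identification, a model with finitely many parameters is known to reveal all its identifiable content after finitely many generic experiments \cite{sontag}; see \cite{boulle} for a recent result on a single random input. These results do not say what is identifiable, and they let the experimenter supply the input. Here nobody supplies an input. The masks of all other agents may be zero, and the secret masks may fill almost $nK$ dimensions, while the excitation comes from a number of generic parameters that is independent of $K$.

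\emph{Contributions:} All results concern quadratic objectives and splits fixed in advance, and the lower bounds hold almost surely under Assumption~\ref{as:random}. For splits that vary in their linear term, we determine the trade-off between seed length, running time and hidden Hessian dimension, up to an additive number of iterations that depends only on $n$ (Theorems~\ref{th:upper} and~\ref{th:stair}, $N\ge4$). Partial privacy is cheaper than full privacy only if the rule looks at the agent's private parameters (Theorem~\ref{th:blind}, $N\ge n+4$). For $N\ge7$, we prove a weaker bound for objective-independent splits of varying curvature (Theorem~\ref{th:curv}) and give an exact attack on the mask family of \cite{zgw} (Theorem~\ref{th:attack}).

\emph{Organization:} Sec.~II fixes the model and Sec.~III gives the construction. Sec.~IV proves the matching lower bounds, and Sec.~V treats varying curvature. Sec.~VI works out the example of \cite{zgw}. Sec.~VII concludes.

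\section{Background}
\subsection{Attack Model}
Fix a target agent $j$. The eavesdropper records the exact messages on the links of $j$ at iterations $0,\dots,K$, and never interferes. It knows the algorithm and the rule that generates the split. It does not know the objective, the seed, the two proximal coefficients or the hidden initial state. An honest-but-curious neighbor of $j$ that is adjacent to all other neighbors of $j$ has the same record.

\subsection{ADMM with Function Decomposition}
Let
\[
f_i(x)=\tfrac12x^TH_ix-c_i^Tx,\qquad f_i^{\alpha k}(x)=\tfrac12x^TP_i^kx+(b_i^k)^Tx,
\]
with $P_i^k\succ0$ and $H_i-P_i^k\succ0$. We divide all functions and multipliers by the penalty $\rho$ and put $\kappa=1/\rho$. Write $x_i^k$ for the public state and $y_i^k$ for the hidden one. In terms of the proximal coefficients of \cite{zgw}, put
\[
a_i=\gamma_i^\alpha,\qquad g_i=\gamma_i^\beta+1,\qquad F_i^k=H_i-P_i^k+g_i .
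\]
A scalar added to a matrix means that multiple of $I$. If agent $i$ has neighbor set $\mathcal N_i$ of size $D_i$, Algorithm~I of \cite{zgw} reads
\begin{align}
(P_i^k+a_i+D_i+1)x_i^k&=a_ix_i^{k-1}+\sum_{i'\in\mathcal N_i}(x_{i'}^{k-1}-\lambda_{ii'}^{k-1})+y_i^{k-1}-\ell_i^{k-1}-b_i^k,\label{eq:x}\\
F_i^ky_i^k&=(g_i-1)y_i^{k-1}+x_i^{k-1}+\ell_i^{k-1}+b_i^k+c_i,\label{eq:y}\\
\lambda_{ii'}^k&=\lambda_{ii'}^{k-1}+x_i^k-x_{i'}^k,\qquad \ell_i^k=\ell_i^{k-1}+x_i^k-y_i^k,\nonumber
\end{align}
with $\lambda_{ii'}^0=\kappa(x_i^0-x_{i'}^0)$ and $\ell_i^0=\kappa(x_i^0-y_i^0)$.

We drop the subscript for the target. Let $\B$ be the delay, $(\B v)^k=v^{k-1}$, and let $\Delta=1-\B$. Put
\[
u^k=\sum_{i\in\mathcal N_j}(x_i^{k-1}-\lambda_{ji}^{k-1})-(D_j+1)x^k,\qquad
z^k=(\Delta^2x)^{k+1},\qquad \dot b^k=b^{k+1}-b^k .
\]
The eavesdropper knows $u$ and $z$. Differencing \eqref{eq:x}, and adding \eqref{eq:x} to \eqref{eq:y}, gives
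\begin{align}
2y^k-y^{k-1}&=x^k+\big(\Delta(Px-u)\big)^{k+1}+az^k+\dot b^k,&&1\le k<K,\label{eq:I}\\
F^ky^k-gy^{k-1}&=c+u^k+x^{k-1}-P^kx^k-a(\Delta x)^k,&&1\le k\le K.\label{eq:II}
\end{align}
Together with \eqref{eq:x} at $k=1$, these are equivalent to the target's first $K$ updates. Differencing \eqref{eq:y} gives, for $k\ge2$,
\begin{equation}\label{eq:III}
F^ky^k=(F^{k-1}+g-2)y^{k-1}-(g-1)y^{k-2}+2x^{k-1}-x^{k-2}+\dot b^{k-1}.
\end{equation}

\subsection{Generators and Hidden Dimension}
A \emph{generator} of seed length $s$ gives each pair $(P^k,b^k)$ as a $C^1$ function of $(H,c,a,g,\zeta)$, where the seed $\zeta$ lies in an open subset of $\R^s$. It is \emph{blind} if it depends on $\zeta$ alone. It is \emph{additive} if $P^k=\mu I$ for a public constant $\mu>0$; then $F^k=F$ is constant. The splits exhibited in \cite{zgw} are additive and blind. Different agents may use different generators, and $s$ always refers to the target.

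The target's secret is $\theta=(H,c,a,g,y^0,\zeta)$. It has dimension $s+s_0$, where
\[
s_0=n(n+1)/2+2n+2\le5n^2 .
\]
Hold $x^0$ and the recorded incoming messages fixed, and view $x^1,\dots,x^K$ as functions of $\theta$. A tangent vector $\delta\theta$ is \emph{invisible} if their derivatives along it vanish. The \emph{hidden dimension} is
\[
h_K=\dim\{\delta H:\ \delta\theta\text{ is invisible}\}.
\]

This is the usual rank test for local identifiability \cite{rothenberg}. For an analytic generator and almost every $\theta$, the constant rank theorem shows that the Hessians of nearby secrets with the same record form a manifold of dimension $h_K$. If $h_K=0$, then $H$ is locally constant on the set of consistent secrets, so it lies in a countable list determined by the record. The Hessian is the only part that matters in the end. As noted in \cite{zgw}, convergence discloses $x^*$ and $\nabla f_j(x^*)$, and $\nabla f_j(x)=\nabla f_j(x^*)+H(x-x^*)$.

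\begin{assumption}\label{as:random}
The graph, the generators, the seeds, the vectors $c_i$ and the states $x_i^0$ are arbitrary and fixed. The tuple $(H_i,a_i,g_i,y_i^0)_{i=1}^N$ has a joint density.
\end{assumption}

``Almost surely'' refers to this density. In particular we may assume that $g_i\notin\{2,1+\kappa\}$ for all $i$.

\section{A Generator with $r$ Secret Parameters per Iteration}
Fix $0\le r\le n$ and a horizon $K$. The idea is to disturb the hidden state only in ways that the last $n-r$ rows of \eqref{eq:II} cannot detect. Write these rows of $F$ as $[F_{21}\ F_{22}]$, with $F_{22}\succ0$ square.

\medskip\noindent\textbf{Generator I}

\noindent\textbf{Input:} $H$, $g$, and a seed $\zeta=(\zeta^1,\dots,\zeta^{K-1})\in(\R^r)^{K-1}$.

\noindent\textbf{Output:} an additive mask $(b^k)_{k\ge1}$.
\begin{enumerate}
\item Set $v^0=0$. For $1\le k<K$ set $v^k=(\zeta^k,v_2^k)$, where $F_{21}\zeta^k+F_{22}v_2^k=gv_2^{k-1}$.
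\item Set $b^1=0$ and $b^{k+1}=b^k+2v^k-v^{k-1}$ for $1\le k<K$.
\item Set $b^k=b^K$ for $k>K$.
\end{enumerate}
\medskip

The mask is eventually constant, so it meets the convergence assumptions of \cite{zgw} when $H\succeq2\mu I$. For $r=n$ the generator is blind.

\begin{theorem}\label{th:upper}
Generator I has $s=r(K-1)$ and $h_K\ge r(r+1)/2$ in every run. Moreover, every $\tilde H\succ\mu I$ that differs from $H$ only in its leading $r\times r$ block produces the same record with a suitable seed.
\end{theorem}
\begin{proof}
Keep $c,a,g,y^0$, and define $\tilde y$ by \eqref{eq:II} with $\tilde H$ in place of $H$. The last $n-r$ rows of $F$ are unchanged, so these rows of $(F-g\B)(\tilde y-y)$ vanish. Hence $\tilde v=v+\tilde y-y$ is the sequence of step 1 for some seed $\tilde\zeta$, which depends smoothly on $\tilde H$. The resulting mask has $\tilde b^1=0$ and changes $\dot b$ by $(2-\B)(\tilde y-y)$. Thus \eqref{eq:I}, \eqref{eq:II} and the first update hold with the same public states.
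\end{proof}

\section{Privacy Analysis}
In this section all generators are additive. By \eqref{eq:I} and \eqref{eq:II}, an invisible vector satisfies, for $1\le k<K$,
\begin{align}
(2-\B)\delta y&=\delta a\,z+\delta\dot b,\label{eq:dI}\\
(F-g\B)\delta y+(\delta F-\delta g\,\B)y+\delta a\,\Delta x&=\delta c.\label{eq:dII}
\end{align}
We bound the rank of this system from below. Its entries are rational in the Hessians, so we may test the rank at indefinite Hessians, for which the network is very unstable and easy to analyze.

Given a set $\mathcal S$ of agents, a \emph{free trajectory} is a run in which all $b_i^k$, all $c_i$ and all initial states except $y_i^0$, $i\in\mathcal S$, are zero. For $i\in\mathcal S$, $H_i$ may be any symmetric matrix with $F_i$ invertible.

\begin{lemma}\label{le:transfer}
Fix all parameters except $(H_i,y_i^0)_{i\in\mathcal S}$. Consider a matrix each of whose columns is linear in the trajectory or independent of it, with coefficients rational in $(H_i)_{i\in\mathcal S}$. For almost all $(H_i,y_i^0)_{i\in\mathcal S}$, its rank on the true trajectory is at least its rank on any free trajectory at which it is defined.
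\end{lemma}
\begin{proof}
Take a minor that is nonzero on some free trajectory. On free trajectories it is rational in the Hessians and a homogeneous polynomial in the $y_i^0$. This polynomial is nonzero for almost all Hessians. The true trajectory is the free one plus a term independent of the $y_i^0$. So this polynomial is the top-degree part of the true minor, whatever the masks are.
\end{proof}

For $p<N$, call the $p$ agents nearest to $j$, other than $j$, the \emph{sources}. Their distances $d_i$ from $j$ are at most $p$. For a source $i$ and $1\le q\le n$, write $l=(i,q)$ and let $e_l$ be the $q$th unit vector.

\begin{lemma}\label{le:excite}
Let the $\tau_l$ be nonzero reals, and give each source the matrix $F_i=t(g_i-2)Z_i^{-1}$, where $Z_i=\operatorname{diag}(\tau_{i,1},\dots,\tau_{i,n})$. Let the target's $F$ be fixed, or equal to $tY$ with $Y$ symmetric and invertible. There are free trajectories such that, as $t\to0$, $t^kx^k$ is bounded for each $k$ and
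\begin{equation}\label{eq:chi}
t^kx^k\to\chi^k:=\sum_l\tau_l^ke_l\qquad(k\ge p+2).
\end{equation}
If $F$ is fixed, then $t^{k-1}y^k$ is bounded, and it tends to $2F^{-1}\chi^{k-1}$ for $k\ge p+3$. If $F=tY$ and all $\tau_lY-g+2$ are invertible, then $y^0$ can be chosen so that, in addition,
\begin{equation}\label{eq:eta}
t^ky^k\to\eta^k:=\sum_l\tau_l^k\eta_l\quad(k\ge p+2),\qquad \eta_l=2(\tau_lY-g+2)^{-1}e_l .
\end{equation}
\end{lemma}
\begin{proof}
Expand the multipliers in \eqref{eq:x} and \eqref{eq:y} as sums of past states, and let $k\ge2$. On the right of \eqref{eq:x}, the state $y_i^{k-1}$ and each neighboring $x_{i'}^{k-1}$ have coefficient $2$. The right side of \eqref{eq:y} is $(g_i-2)y_i^{k-1}+2x_i^{k-1}$ plus older states.

Start with a single nonzero state $y_i^0$, independent of $t$. Every $F_{i'}^{-1}$ is $O(1/t)$. Induction on $k$ therefore gives, for an agent $i'$ at distance $d$ from $i$,
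\[
y_i^k=O(t^{-k}),\qquad x_{i'}^k=O(t^{d+1-k}),\qquad y_{i'}^k=O(t^{d+1-k})\quad(i'\ne i).
\]
Keeping the leading terms gives
\begin{equation}\label{eq:kick}
t^ky_i^k\to\frac{g_i-1-\kappa}{g_i-2}\,Z_i^ky_i^0\qquad(k\ge1).
\end{equation}
The leading term of $x_j^k$ arrives along the shortest paths from $i$. Each agent $i'$ on such a path multiplies it by $2/(\mu+a_{i'}+D_{i'}+1)>0$. So for $k\ge d_i+2$, $t^{k-d_i-1}x_j^k$ tends to $Z_i^{k-d_i-1}y_i^0$ times a nonzero scalar independent of $k$. Take $y_i^0$ to be a suitable multiple of $t^{-d_i-1}Z_i^{d_i+1}(1,\dots,1)^T$ and sum over the sources. This gives \eqref{eq:chi}, and the claim for fixed $F$ follows from \eqref{eq:y}.

If $F=tY$, then $t^ky^k$ is rational in $t$ and bounded near $0$. Its limits satisfy $Y\eta^k=(g-2)\eta^{k-1}+2\chi^{k-1}$ for $k\ge p+3$, and \eqref{eq:eta} is one solution of this recursion. Apply the estimates above with $i=j$ and $Z_j=(g-2)Y^{-1}$. By \eqref{eq:kick}, the choice of $y^0$ adds an arbitrary homogeneous solution, and it does not affect \eqref{eq:chi}.
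\end{proof}

The next lemma limits the exponential sums that a fixed subspace can absorb. Isolating a leading monomial of a determinant by a greedy choice is a familiar device, used for example in the rank extractors of \cite{gabizon}.

\begin{lemma}\label{le:exp}
Let $0\le r<n$ and $L\ge1$. Let $V$ be a space of $\R^n$-valued sequences indexed by $k_0\le k<K$, with
\[
K-k_0\ge\frac{\dim V}{r+1}+L(r+1)^2 .
\]
There is a subspace $E\subseteq\R^n$ with $\dim E\ge n-r$ such that the following holds for all $\tau\in\R^L$ outside a proper algebraic set. Suppose that $\sigma(t,X)$ is a sequence, linear in a finite-dimensional unknown $X$, and that $t^k\sigma^k(t,X)\to\sum_{l=1}^L\tau_l^k\phi_l(X)$ as $t\to0$, with each $\phi_l$ linear. Then for small $t\ne0$,
\[
\dim\{X:\sigma(t,X)\in V\}\le\dim\{X:\phi_l(X)\perp E\text{ for all }l\}.
\]
\end{lemma}
\begin{proof}
Let $W_d=\{w^d:\ w\in V^\perp,\ w^k=0\text{ for }k>d\}$. The codimensions of the $W_d$ sum to $\dim V$. So at least $L(r+1)^2$ indices $d$ have $\dim W_d\ge n-r$; discard the others. For $w$ as in the definition of $W_d$,
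\[
t^d\langle w,\sigma(t,X)\rangle\to\sum_l\tau_l^d\langle w^d,\phi_l(X)\rangle .
\]
Rank is lower semicontinuous. It thus suffices to find $E$ such that the vanishing of all these limits forces $\phi_l\perp E$ for every $l$.

Proceed in rounds. In each round, scan the remaining indices in decreasing order, select those whose $W_d$ enlarges the span accumulated in that round, and remove them. A round removes at most $r+1$ indices, so there are at least $L(r+1)$ rounds. The spans of successive rounds are nested, with dimensions between $n-r$ and $n$. Hence $L$ consecutive rounds have the same span, which we call $E$.

In each of these rounds build a basis of $E$ along the scan, and label a vector taken from $W_d$ by $d$. A vector $w$ with label $d$ gives the row $(\tau_1^dw,\dots,\tau_L^dw)\in E^L$. We claim that the resulting square matrix has nonzero determinant as a polynomial in $\tau$.

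The Laplace expansion along the $L$ column blocks is a sum over ordered partitions of the chosen vectors into $L$ bases. The exponent of $\tau_l$ is the sum of the labels in the $l$th basis. For every $d$, the first round's vectors with label at least $d$ span all chosen vectors with label at least $d$. Thus the first round's basis maximizes the exponent of $\tau_1$, and any other maximizer has the same labels. These labels occur in no later round, so the maximizer is unique. Remove it and repeat for $\tau_2,\dots,\tau_L$. The lexicographically largest monomial occurs exactly once, which proves the claim. Where the determinant is nonzero, the projections of all $\phi_l$ onto $E$ vanish.
\end{proof}

\begin{theorem}\label{th:stair}
Let Assumption~\ref{as:random} hold, let all generators be additive, and let $N\ge4$ and $0\le r<n$. If
\[
K\ge\frac{s}{r+1}+15n^3,
\]
then $h_K\le r(r+1)/2$ almost surely.
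\end{theorem}
\begin{proof}
Apply $2-\B$ to \eqref{eq:dII} and use \eqref{eq:dI}. For $7\le k<K$ this gives
\begin{equation}\label{eq:elim}
(\delta F-\delta g\,\B)(2-\B)y+\delta a\big[(F-g\B)z+(2-\B)\Delta x\big]=\delta c-(F-g\B)\delta\dot b .
\end{equation}
Fix $\theta$. The right side lies in a space $V$ of dimension at most $s+s_0$ that does not depend on the other agents. We bound the dimension of the triples $(\delta F,\delta g,\delta a)$ for which the left side lies in $V$. By Lemma~\ref{le:transfer}, it is enough to do so on one free trajectory.

Use Lemma~\ref{le:excite} with $p=3$ and fixed $F$. Write $\delta F=X/t$, $\delta g=\beta/t^2$ and $\delta a=t\alpha$. Then $t^k$ times the left side of \eqref{eq:elim} tends to $\sum_l\tau_l^k\phi_l$, where
\[
\phi_l=\big(4\tau_l^{-1}XF^{-1}-4\beta\tau_l^{-2}F^{-1}+\alpha\tau_lF\big)e_l .
\]
Lemma~\ref{le:exp} applies with $k_0=7$ and $L=3n$, because $7+s_0+3n^3\le15n^3$. It remains to count the solutions of $\phi_l\perp E$.

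Specialize to $\tau_{i,q}=\tau_i$, with three distinct positive values. For $w\in E$, the row vector $w^T(4\tau^{-1}XF^{-1}-4\beta\tau^{-2}F^{-1}+\alpha\tau F)$ then vanishes at three positive values of $\tau$. By Descartes' rule of signs, its three coefficients vanish. Since $E\ne0$, we get $\alpha=\beta=0$, and $X$ annihilates $E$. The symmetric matrices that do so form a space of dimension at most $r(r+1)/2$. For generic $(\tau_l)$ the solution space is no larger. Finally, $\delta H=\delta F-\delta g$.
\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{th:stair}, if $r(K-1)\le s\le(r+1)(K-15n^3)$, the largest hidden dimension that an additive generator can achieve with positive probability is exactly $r(r+1)/2$. Hiding the whole Hessian requires $s>n(K-15n^3)$, and $s=n(K-1)$ suffices.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{th:upper} and~\ref{th:stair}.
\end{proof}

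For $0<r<n$, Generator I reads part of the Hessian. The next theorem shows that a blind generator cannot match it in a large network.

\begin{theorem}\label{th:blind}
Let Assumption~\ref{as:random} hold, let all generators be additive, and let the target's generator be blind. Let $N\ge5$ and $m=\min\{n,N-4\}$. If
\[
K\ge\frac{s}{n+1-\lceil n/m\rceil}+13n^4,
\]
then $h_K=0$ almost surely. In particular, for $N\ge n+4$, hiding even one dimension requires $s>n(K-13n^4)$.
\end{theorem}
\begin{proof}
For an invisible vector put $\beta=\delta g/g$, $X_0=\delta F-\beta F$ and $v=\delta y+\beta y-(F-g)^{-1}\delta c$. Here $F-g=H-\mu$ is invertible. Equations \eqref{eq:dI} and \eqref{eq:dII} become
\begin{equation}\label{eq:v}
(F-g\B)v+X_0y+\delta a\,\Delta x=0,\qquad \sigma:=(2-\B)(v-\beta y)-\delta a\,z\in V,
\end{equation}
where $V$ is spanned by the possible $\delta\dot b$ and the constant sequences. We have $\dim V\le s+n$. Since the generator is blind, $V$ does not depend on $H$.

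Let $p=m+3$, and use \eqref{eq:v} for $p+3\le k<K$. The first equation determines $v$ from the unknowns $(X_0,\beta,\delta a,v^{p+2})$. We show that the second forces all of them to vanish, which gives $\delta H=0$. By Lemma~\ref{le:transfer}, with $\mathcal S$ consisting of the $p$ sources and $j$, one free trajectory suffices.

Put $r=n-\lceil n/m\rceil$ and $L=(p+1)n$. Since $p+3+n+Ln^2\le13n^4$, Lemma~\ref{le:exp} gives a space $E$ with $\dim E\ge\lceil n/m\rceil$. Divide an orthonormal basis $o_1,\dots,o_n$ into $\lceil n/m\rceil$ groups of at most $m$ vectors. The group sums are orthogonal, so after a rotation they all lie in $E$. Let
\[
Y=\sum_{q=1}^n\frac{g}{\tau_{j,q}}\,o_qo_q^T,
\]
where $\tau_{j,1},\dots,\tau_{j,n}$ are further variables.

Use Lemma~\ref{le:excite} with $F=tY$, and write $X_0=tX$, $\delta a=t\alpha$ and $v^{p+2}=t^{-p-2}\omega^{p+2}$. Then $t^kv^k\to\omega^k$, and for $k\ge p+3$,
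\[
Y\omega^k-g\omega^{k-1}+X\eta^k+\alpha\chi^k=0,\qquad
t^k\sigma^k\to2\omega^k-2\beta\eta^k-\alpha\chi^{k+1}.
\]
Solve the recursion and substitute $e_l=\eta_l+\frac12\tau_l(Y-g/\tau_l)\eta_l$. The limit of $t^k\sigma^k$ becomes
\[
-\sum_l\tau_l^kR(\tau_l)\eta_l+\sum_q\tau_{j,q}^k\,o_qo_q^T\omega',
\]
where $\omega'\in\R^n$ replaces $\omega^{p+2}$ as an unknown and
\[
R(\tau)=\frac2g\sum_q\frac{\tau_{j,q}\,\tau}{\tau-\tau_{j,q}}\,o_qo_q^T(X+\alpha)+2\beta+\Big(2-\frac g2\Big)\alpha\tau+\frac{\alpha\tau^2}{2}Y .
\]

Suppose that all $L$ coefficient vectors are orthogonal to $E$. Take the $\tau_{j,q}$ distinct, and specialize $\tau_{i,q}=\tau_i$ for each source. The vectors $\eta_l$ of one source then form a basis, so $w^TR(\tau_i)=0$ for each group sum $w$. Now $w^TR(\tau)$ is a combination of at most $m+3=p$ linearly independent functions: $1$, $\tau$, $\tau^2$, and $\tau/(\tau-\tau_{j,q})$ for $q$ in the group. For generic values $\tau_i$, all its coefficients therefore vanish. This gives $\alpha=\beta=0$ and $o_q^TX=0$ for every $q$, so $X=0$. No $o_q$ is orthogonal to $E$, so $\omega'=0$ as well.

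The solution space is zero at this specialization, and hence for generic values of all $L$ variables. Lemma~\ref{le:exp} completes the proof.
\end{proof}

\begin{remark}
The randomness of the initial states cannot be dropped from Theorem~\ref{th:stair}. If all initial states are zero, every agent can precompute from its own parameters a mask that keeps $x_i^k=0$ for $k\le K$. Nothing is revealed and no seed is used, because the network does nothing.
\end{remark}

\section{Splits with Time-Varying Curvature}
A secret perturbation of $P^k$ is multiplied by the trajectory, so it no longer acts through a fixed subspace. We work instead with the windows
\[
\Xi^k=(x^{k+1},x^k,x^{k-1},x^{k-2},y^{k-1},y^{k-2})\in\R^{6n}.
\]

\begin{lemma}\label{le:window}
Let $k\ge5$ and let $F^{k-3}-2g$ be invertible. There is an invertible matrix $T_k$ such that $T_k\Xi^k$ equals $(x^{k+1},x^k,\dots,x^{k-4})$ plus an affine function of $x^0,\dots,x^{k-5}$. Both depend only on $\theta$. For an additive generator, $T_k$ is independent of $k$.
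\end{lemma}
\begin{proof}
By \eqref{eq:y}, each $y^k$ is an affine function of $x^0,\dots,x^{k-1}$. Compute modulo affine functions of $x^0,\dots,x^{k-5}$, and put $G=(F^{k-3})^{-1}$. By \eqref{eq:III} at $k-1$, an invertible operation replaces the entry $y^{k-1}$ by
\[
x^{k-3}+(g-1)y^{k-3}\equiv x^{k-3}+2(g-1)Gx^{k-4}.
\]
By \eqref{eq:III} at $k-2$,
\[
F^{k-2}y^{k-2}\equiv2x^{k-3}+\big(I+2(g-2)G\big)x^{k-4}.
\]
The second expression minus twice the first is $(I-2gG)x^{k-4}$, and $I-2gG$ is invertible.
\end{proof}

\begin{theorem}\label{th:curv}
Let Assumption~\ref{as:random} hold, let $N\ge7$, and let all generators be blind, with arbitrary time-varying $P_i^k$. If $K\ge2000\,n^2(s+s_0)^2$, then $h_K=0$ almost surely.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
This bound is not matched by a construction. For fixed $n$, the least seed length that hides any part of the Hessian with such generators lies between order $\sqrt K$ and order $K$. We do not know its true order.
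\end{remark}

\section{A Worked Example}
For masks built from public time profiles, the Hessian is globally unique and can be computed.

\begin{theorem}\label{th:attack}
Let Assumption~\ref{as:random} hold, let $N\ge7$, and let all generators be additive. Suppose that the target uses $b^k=\sum_{q=1}^M\varphi_q(k)\zeta_q$, with public scalar sequences $\varphi_q$ and secret $\zeta_q\in\R^n$. If $K\ge6n+2M+13$, then almost surely one linear system formed from the record determines $H$, $a$ and $g$. For the mask $b^k=\zeta_1/(k+1)+\zeta_2$ of \cite{zgw}, $K=6n+15$ iterations determine the whole map $\nabla f_j$.
\end{theorem}
\begin{proof}
Consider sequences indexed by $12\le k<K$. Let $V_0$ be spanned by the constant sequence and the sequences $\varphi_q(k+1)-\varphi_q(k)$ and $\varphi_q(k)-\varphi_q(k-1)$. Then $K-12\ge\dim V_0+6n$.

We first show that the $6n$ coordinate sequences of $\Xi$ are almost surely independent modulo $V_0$. Almost surely $F-2g$ is invertible. Use Lemma~\ref{le:excite} with $p=6$. For $0\le\nu\le5$, multiply block $\nu$ of $T_k\Xi^k$ by $t^{1-\nu}A_\nu^T$, with $A_\nu\in\R^n$, and add the results. By Lemma~\ref{le:window}, $t^k$ times this sum tends to $\sum_l\tau_l^k\sum_\nu\tau_l^{1-\nu}A_\nu^Te_l$. If all the inner sums vanish and the $\tau_l$ are distinct, then all $A_\nu=0$ by the Vandermonde determinant. Lemma~\ref{le:exp} for scalar sequences, with $r=0$ and $L=6n$, and Lemma~\ref{le:transfer} prove the claim.

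Put $V=V_0\otimes\R^n$ and $\pi^k=x^k+(\Delta(\mu x-u))^{k+1}$, which is observed. By \eqref{eq:I}, $\hat y:=(2-\B)y=\pi+az+\dot b$. Applying $2-\B$ to \eqref{eq:II} gives
\begin{equation}\label{eq:regress}
F\pi-g\B\pi+aFz-ag\B z+a(2-\B)\Delta x-(2-\B)(u+\B x-\mu x)=c-(F-g\B)\dot b\in V .
\end{equation}
Treat the matrices $F,aF$ and the scalars $g,ag,a$ as five independent unknowns. Membership of the left side in $V$ is then a linear system.

Take the difference of two solutions and substitute $\pi=\hat y-az-\dot b$. After an invertible change of unknowns we obtain
\[
X_1\hat y-\beta_1\B\hat y+X_2z-\beta_2\B z+\beta_3(2-\B)\Delta x\in V .
\]
By \eqref{eq:III}, the left side is, modulo $V$, a constant linear function of $\Xi^k$. All its coefficients must vanish. Those of $x^{k+1}$ and $x^k$ give $X_2=0$ and $\beta_2=2\beta_3$. Those of $x^{k-1}$ and $x^{k-2}$ then give $4X_1F^{-1}+\beta_3=0$ and $2X_1F^{-1}+\beta_3=0$, so $X_1=0$ and $\beta_3=0$. The coefficient of $y^{k-2}$ gives $\beta_1=0$. The solution is therefore unique, and $H=F+\mu-g$.

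For the mask of \cite{zgw}, $V_0$ is spanned by $1$, $1/((k+1)(k+2))$ and $1/(k(k+1))$, so $K=6n+15$ suffices. These three sequences are independent on any four indices, since clearing denominators leaves a polynomial of degree at most three. Hence $c$ is the coefficient of the constant sequence in \eqref{eq:regress}.
\end{proof}

\begin{remark}
The theorem concerns the mask family of \cite{zgw}. The particular simulation there has six agents with equal Hessians and does not satisfy our hypotheses.
\end{remark}

\section{Conclusions}
For quadratic objectives and additive splits fixed in advance, the count of unknowns in \cite{zgw} has to be paid for. Under Assumption~\ref{as:random} and with at least four agents, hiding the Hessian takes $n$ new secret parameters per iteration, up to an additive constant, even though the Hessian has fixed dimension. A generator that reads the objective can hide an $r\times r$ block with $r$ parameters per iteration, and this rate is optimal. When $N\ge n+4$, a blind generator hides nothing below the full rate. These results assume exact observations. They do not cover non-quadratic splits, splits that react to incoming messages, or privacy based on computational hardness.

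\section*{Appendix}
\subsection{Proof of Theorem~\ref{th:curv}}
Put $S=s+s_0$. Since the generator is blind, all $F^k-2g$ are almost surely invertible.

\emph{Step 1: a local relation.} Let $\psi^k=\delta P^kx^k+\delta a(\Delta x)^k$. Differentiate \eqref{eq:I} and \eqref{eq:II} along an invisible vector, and subtract $g$ times the first equation from the second:
\begin{align}
2\delta y^k-\delta y^{k-1}&=\psi^{k+1}-\psi^k+\delta\dot b^k,\label{eq:A1}\\
(F^k-2g)\delta y^k&=\delta c-\delta F^ky^k+\delta g\,y^{k-1}-\psi^k-g(\psi^{k+1}-\psi^k+\delta\dot b^k).\label{eq:A2}
\end{align}
Insert \eqref{eq:A2} at $k$ and $k-1$ into \eqref{eq:A1}, and eliminate $y^k$ by \eqref{eq:III}. This gives
\begin{equation}\label{eq:A3}
A_k(\delta\theta)\,\Xi^k+A_k'(\delta\theta)=0,\qquad12\le k<K,
\end{equation}
where $A_k$ and $A_k'$ are real linear maps that depend only on $\theta$.

Suppose that $A_{k-2}$, $A_{k-1}$ and $A_k$ vanish at $\delta\theta$. We claim that $\delta H=0$. The coefficient of $x^{k+1}$ in \eqref{eq:A3} is $-(F^k-2g)^{-1}F^k(\delta P^{k+1}+\delta a)$. Hence $\delta P^{k-1}=\delta P^k=\delta P^{k+1}=-\delta a\,I$. At index $k$, the coefficient of $x^k$ is now $(F^k-2g)^{-1}F^k\delta a$. So $\delta a=0$, these three $\delta P$ vanish, and $\delta F^{k-1}=\delta F^k=\delta H+\delta g$. The coefficient of $x^{k-1}$ is then $-4(F^k-2g)^{-1}\delta F^k(F^k)^{-1}$, so $\delta F^k=0$. Finally, the coefficient of $y^{k-2}$ gives $\delta g=0$. This proves the claim.

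\emph{Step 2: leading terms.} Take six sources, and fix everything except their $(H_i,g_i,y_i^0)$. The generators are blind, so the trajectory is rational in these variables. It suffices to show that $\delta H=0$ for every solution $\delta\theta$ of \eqref{eq:A3} over their field of rational functions. The entries of $\delta H$ are then rational combinations of the rows of \eqref{eq:A3}, and the theorem follows by specialization.

Substitute
\[
g_i=\hat g_i/\varepsilon,\qquad H_i=g_i(tZ_i^{-1}-I),\qquad y_i^0=(Z_i/t)^{d_i+1}\xi_i,\qquad Z_i=\sum_q\tau_{i,q}\,o_{i,q}o_{i,q}^T .
\]
Here $\varepsilon,t,\hat g_i,\xi_i,\tau_{i,q}$ are indeterminates, and $O_i=[o_{i,1}\cdots o_{i,n}]$ is a generic rotation in Cayley coordinates. The image of this substitution contains an open set, so nonzero rational functions stay nonzero.

At $\varepsilon=0$ all states are regular, and \eqref{eq:y} gives $y_i^k=(Z_i/t)^ky_i^0$ for each source. All other updates have fixed coefficients. Following shortest paths as in Lemma~\ref{le:excite}, we find at $\varepsilon=0$ that $t^kx^k$ is bounded as $t\to0$ and that
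\[
t^kx^k\to\chi^k:=\sum_i\Gamma_{k,i}Z_i^k\xi_i\qquad(k\ge8).
\]
The real matrix $\Gamma_{k,i}$ is a sum, over the shortest paths from $i$ to $j$, of products of factors $2(P_{i'}^{k'}+a_{i'}+D_{i'}+1)^{-1}$. If all $a_{i'}$ equal $\bar a\to\infty$, then $\bar a^{d_i+1}\Gamma_{k,i}$ tends to a positive multiple of $I$. Its determinant is thus a nonzero rational function of the $a_{i'}$, and all $\Gamma_{k,i}$ are almost surely invertible.

\emph{Step 3: few indices have $A_k(\delta\theta)\ne0$.} Let $\mathcal A$ be the real span of the $S$ coordinates of $\delta\theta$. Define the leading monomial of a rational function by taking the lowest power of $\varepsilon$ and then the lowest power of $t$. The nonzero elements of $\mathcal A$ have at most $S$ leading monomials. Their leading coefficients span a real space $\mathcal A_0$ of dimension at most $S$.

Suppose that $A_k(\delta\theta)\ne0$. Some row of \eqref{eq:A3} then reads
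\[
\sum_{\nu=0}^5\alpha_\nu^T(T_k\Xi^k)_\nu+\beta=0,
\]
with all coefficients in $\mathcal A$ and some $\alpha_\nu\ne0$. By Lemma~\ref{le:window}, block $\nu$ has leading term $t^{-(k+1-\nu)}\chi^{k+1-\nu}$. For at most $6S^2$ values of $k$, the leading monomial of $\beta$ equals $t^{-(k+1-\nu)}$ times that of an entry of some $\alpha_\nu$. For any other $k$, the dominant terms must cancel within the sum. Thus $\sum_\nu\bar\alpha_\nu^T\chi^{k+1-\nu}=0$, where the entries of the $\bar\alpha_\nu$ lie in $\mathcal A_0$ and are not all zero. With $l=(i,q)$, this says
\begin{equation}\label{eq:A4}
\sum_l\tau_l^kC_l=0,\qquad C_l=(o_l^T\xi_i)\sum_{\nu=0}^5\tau_l^{1-\nu}\,\bar\alpha_\nu^T\Gamma_{k+1-\nu,i}\,o_l .
\end{equation}

Not all $C_l$ vanish, because the $6n\times6n$ matrix with columns $(\tau_l^{1-\nu}\Gamma_{k+1-\nu,i}o_l)_{\nu=0}^5$ is nonsingular. To see this, number the sources $0,\dots,5$ and set $\tau_{i,q}=\tau_i$. The lexicographically largest monomial of the determinant has coefficient $\prod_i\det(\Gamma_{k+1-i,i}O_i)\ne0$.

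Now order the monomials in $\tau$ lexicographically, over the coefficient field $\R(\hat g,O,\xi)$. Each $C_l$ lies in the span of $\tau_l^{1-\nu}\mathcal A_0$, $0\le\nu\le5$, over that field. This space is independent of $k$ and has dimension at most $6S$, so it has at most $6S$ leading monomials. In \eqref{eq:A4}, two nonzero terms $l\ne l'$ must share a leading monomial. Then $(\tau_l/\tau_{l'})^k$ is the ratio of the leading monomials of $C_{l'}$ and $C_l$, and this ratio determines $k$. Altogether, $A_k(\delta\theta)\ne0$ for at most
\[
6S^2+\binom{6n}{2}\,36S^2\le654\,n^2S^2
\]
indices. Since $K-12\ge3(654\,n^2S^2+1)$, three consecutive indices have $A_k(\delta\theta)=0$. Step 1 gives $\delta H=0$, which completes the proof.

\end{document}
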